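# When to Trust the Dissenter: Majority Accuracy in Large Timeliness-Based Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three nodes of a timeliness-based gossip network report their copies of a Markov source without version numbers, and one disagrees with the other two. We determine which side is more likely to be right in a large fully connected network, for a source with $M$ states and equal transition rates. Let $\theta$ be the source push rate and $r$ the source relaxation rate, both divided by the gossip rate. For fixed $\theta$ and $n\to\infty$ nodes, we find the exact leading term of the difference between majority accuracy and single-node accuracy, when $r$ is fixed or tends to zero more slowly than $(\log n)/n$. For $r\le1$, the sign of this term does not depend on $r$. With a binary source, the agreeing pair is more often right if $\theta>\theta^*\approx3.169$, and the dissenter is more often right if $\theta<\theta^*$. With $M\ge3$ states and $r\le 1$, the dissenter is more often right for every $\theta$. The proofs use a joint limit law for the ages of the nodes and an exact three-point identity for the self-similar gamma process.

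**Index Terms:** information accuracy, gossip networks, age of information, majority rule, jury theorems.

## I. Introduction

In timeliness-based gossip, a source pushes updates to nodes that relay them to one another, and each node keeps the newest version it has seen [2], [3]. Tekez, Bastopcu and Gezici [1] studied how often the stored content equals the current state of a continuous-time Markov chain (CTMC). For a set of nodes, they characterized the *average accuracy* and the accuracy of the *freshest* member. An observer attains the first by asking one node, and the second by comparing version numbers. An observer who sees only the contents, such as the actions of several vehicles, would naturally take a vote. We ask whether this vote is better than asking one node.

The answer depends on the joint law of several ages, whereas the recursions in [1], [2] follow the smallest age in a set. For a single node, the order of growth or decay is known for the version age [2] and for binary freshness [4], and the age is distributed as a first passage time [5]. For several nodes, [6] gives equations for pairwise moment generating functions and solves them in small networks, and [7] gives an algorithm for joint distributions in a discrete-time model. We know of no earlier joint limit law for large networks, or analysis of majority accuracy in this model.

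The question also belongs to the literature on Condorcet's jury theorem. For imitation dynamics with a fixed truth in a fully mixed population, the advantage of the majority over one voter survives the correlation caused by communication [8], [9]. With a changing truth, [10] shows that equilibrium welfare can be lower when agents sample two past actions than when they sample one. In [11], gossiping nodes use a majority rule to update their own contents. In our setting the protocol of [1] is left unchanged, and the vote is taken by an outside observer.

Let $c$ be the accuracy of one node and $m_3$ that of a vote among three. For a source with $M$ states and equal transition rates, our main result is

$$
\lim_{n\to\infty}\frac{m_3-c}{(c-1/M)\,\min(r,1)^2}=\frac{1-(M+1)\,\chi(\max(r,1),\theta)}{M}. \tag{1}
$$

Here $\theta$ is fixed, $r$ is either fixed or tends to zero with $nr/\log n\to\infty$, and $\chi$ is the explicit function in (7).

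Our contributions are as follows. $(i)$ We find the joint limit law of the ages of any fixed number of nodes. $(ii)$ We prove a three-point identity for this law, which leads to (1). $(iii)$ For $r\le1$, we deduce the threshold $\theta^*\approx3.169$ when $M=2$, and show that the vote loses for every $\theta$ when $M\ge3$. $(iv)$ We treat asymmetric binary sources, with the two states weighted equally in the accuracy. $(v)$ For a symmetric binary source with fixed $r<1$, we show that enlarging an odd poll, up to any fixed size, lowers its accuracy when $\theta$ is small enough.

## II. System Model and Problem Formulation

We use the model of [1]. The source is a stationary CTMC $Q(t)$ on $\{1,\dots,M\}$ with stationary distribution $(\pi_j)$. Each transition creates a new version. The source pushes its current version to each of $n$ nodes at rate $\lambda_s/n$. Each node sends its packet to each other node at rate $\lambda/(n-1)$, and the receiver keeps the newer version. All transmissions follow independent Poisson processes that are independent of $Q$. We observe the network in steady state at time $0$. Write $S_i$ for the content of node $i$, and $Q=Q(0)$.

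We consider two kinds of sources: binary sources, with $\rho=q_{12}+q_{21}$, and *symmetric* sources, in which all transition rates equal $q$ and $\rho=Mq$. Both are reversible, and

$$
\mathbb P(Q(t)=j\mid Q(0)=i)=e^{-\rho t}\mathbb 1_{\{i=j\}}+(1-e^{-\rho t})\pi_j. \tag{2}
$$

Put $\theta=\lambda_s/\lambda$ and $r=\rho/\lambda$, and choose the time unit so that $\lambda=1$. In all limits $n\to\infty$, the parameters $\theta$, $M$ and $(\pi_j)$ are fixed, and one of the following holds:

- **(R1)** $r>0$ is fixed.
- **(R2)** $r=r_n\to0$ and $nr_n/\log n\to\infty$.

We write $r_-=\min(r,1)$ and $r_+=\max(r,1)$.

The average accuracy is $c=\mathbb P(S_1=Q)$. The *majority accuracy* $m_k$ is the probability that the most frequent value among $S_1,\dots,S_k$ equals $Q$, with ties broken uniformly. Call a poll of three *split* if exactly two contents agree. Only split polls distinguish the vote from a uniformly chosen node, so

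$$
m_3-c=\tfrac13\big[\mathbb P(\text{split, pair right})-\mathbb P(\text{split, dissenter right})\big]. \tag{3}
$$

As in [5], we explore the network backward in time. For a set $A$ of nodes, let $D_A(s)$ consist of $A$ and all nodes that reach $A$ by a time-ordered chain of gossip transmissions in $[-s,0]$. Then $D_A=\bigcup_{i\in A}D_i$. The size $N_A=|D_A|$ is a pure birth process with rates $\beta_j=j(n-j)/(n-1)$. The *age* of node $i$ is

$$
\Delta_i=\inf\{s:\text{the source pushes to a node of }D_i(s)\text{ at time }-s\}.
$$

Version numbers are nondecreasing in time, so node $i$ holds the version that was current at time $-\Delta_i$. Hence $S_i=Q(-\Delta_i)$, and the ages are independent of the source.

Let $x_1\ge x_2\ge x_3$ be the numbers $e^{-r\Delta_i}$, $i\le3$, in decreasing order. Define

$$
\phi_k=\mathbb E\max_{i\le k}e^{-r\Delta_i},\qquad \Psi=(x_1-x_2)\Big(1-\frac{x_3}{x_2}\Big). \tag{4}
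$$

Sections V and VI express majority accuracy through $\phi_1$, $\mathbb Ex_2$ and $\mathbb E\Psi$. We first evaluate these quantities.

## III. Joint Characterization of the Ages

### A. Estimates for Finite Networks

**Lemma 1.** Let $A,A'$ be disjoint. With constants $C$ depending only on $\theta,|A|,|A'|$, the following hold.

(a) $\mathbb EN_A(s)^2\le Ce^{2s}$ and $\mathbb E|D_A(s)\cap D_{A'}(s)|\le Ce^{2s}/n$.

(b) For $s\ge s_0$, $\ \mathbb E|e^{-s}N_1(s)-e^{-s_0}N_1(s_0)|\le e^{-s_0/2}+Ce^s/n$.

(c) $\mathbb P(\Delta_1\le s)\le\theta e^s/n$ and $\mathbb P(\Delta_1\le s,\Delta_2\le s)\le Ce^{2s}/n^2$.

(d) Every moment of $|\Delta_1-\log n|$ is bounded in $n$.

*Proof.* We have $j-j^2/n\le\beta_j\le j$. Thus $N_A$ is dominated by a rate-one Yule process, which gives the second moment bound. Integrating $\frac d{ds}\mathbb EN_A=\mathbb E\beta_{N_A}$ gives
$$0\le|A|e^s-\mathbb EN_A(s)\le Ce^{2s}/n.$$
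Since $|D_A\cap D_{A'}|=N_A+N_{A'}-N_{A\cup A'}$, part (a) follows.

On $[s_0,s]$, the drift of $e^{-s}N_1(s)$ has expected total variation at most $Ce^s/n$. Its martingale part has variance at most $\int_{s_0}^\infty e^{-2v}e^v\,dv=e^{-s_0}$. This proves (b).

Given the gossip events, pushes into $D_i(v)$ arrive at rate $\theta N_i(v)/n$, which gives the first bound in (c). If both ages are at most $s$, then either one push hits $D_1\cap D_2$, or two distinct pushes hit $D_1$ and $D_2$. The probability is therefore at most
$$
\frac\theta n\int_0^s\mathbb E|D_1\cap D_2|\,dv+\frac{\theta^2}{n^2}\,\mathbb E\Big[\int_0^sN_1\,dv\int_0^sN_2\,dv\Big]\le \frac{Ce^{2s}}{n^2}.
$$

Finally, let $\tau$ be the time at which $N_1$ reaches $n/2$. Its exponential holding times have means $1/\beta_j\le2/j$, whose sum is at most $\log n+C$. Hence $\mathbb Ee^{\tau/4}=\prod_j(1-1/(4\beta_j))^{-1}\le Cn^{1/4}$. After $\tau$, pushes hit $D_1$ at rate at least $\theta/2$. Together with (c), this gives uniform exponential tails for $\Delta_1-\log n$. ∎

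### B. The Limit Law

Let $(t_j)$ be a Poisson process on $(0,\infty)$ with intensity $\theta\,dt/t$, and let $E_j$ be independent standard exponential variables. Set

$$
Y(t)=\sum_{t_j\le t}t_jE_j,\qquad \nu(y)=\frac1{\inf\{t:Y(t)>y\}}.
$$

The process $Y$ is the self-similar additive gamma process studied by Pitman and You [12]. Let $y_1,y_2,\dots$ be independent *levels*, independent of $Y$, with $\mathbb P(y_i>z)=1/(1+z)$.

**Theorem 1.** For fixed $\theta$ and $k$, as $n\to\infty$,
$$
(ne^{-\Delta_1},\dots,ne^{-\Delta_k})\Rightarrow(\nu(y_1),\dots,\nu(y_k)).
$$
Moreover, for fixed $s$, $N_1(s)$ is asymptotically independent of $(ne^{-\Delta_2},\dots,ne^{-\Delta_k})$.

*Proof.* We use the classical branching approximation of an epidemic (see, e.g., [13]). Fix $s_0$. By Lemma 1(a), the sets $D_1,\dots,D_k$ are disjoint up to time $s_0$ with probability tending to one. On $[0,s_0]$, their sizes therefore converge to independent Yule processes. For these processes, $e^{-s}$ times the size converges to independent standard exponential variables $W_i$. Put $W_A=\sum_{i\in A}W_i$.

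Fix $u\in(0,1)$. Given $N_A(s_0)=\ell$, the further time needed to reach $un$ is a sum of independent exponential variables with means $\frac{n-1}n(\frac1j+\frac1{n-j})$, $\ell\le j<un$. Its mean is
$$\log n+\log\frac u{1-u}-\log\ell+O(1/\ell)+o(1),$$
and its variance is $O(1/\ell)+o(1)$. Let $n\to\infty$ and then $s_0\to\infty$. By monotonicity of $N_A$,

$$
\frac{N_A(\log (nt))}{n}\Rightarrow\frac{W_At}{1+W_At}, \tag{5}
$$

jointly in $A\subseteq\{1,\dots,k\}$ and $t$, and jointly with the initial Yule processes.

Fix $a_1,\dots,a_k>0$ and let $A(t)=\{i:a_i\ge t\}$. Given the gossip events, the probability that $\Delta_i>\log(na_i)$ for all $i$ is
$$
\exp\Big(-\theta\int_{1/n}^\infty\frac{N_{A(t)}(\log (nt))}{n}\,\frac{dt}t\Big).
$$
The part of the integral below $\varepsilon$ has mean at most $k\varepsilon$. By (5) and the Poisson exponential formula, this conditional probability converges in law to
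$$
\exp\Big(-\theta\int_0^\infty\frac{W_{A(t)}\,dt}{1+W_{A(t)}t}\Big)=\mathbb E\big[e^{-\sum_iW_iY(a_i)}\,\big|\,W\big].
$$
Its expectation is $\mathbb E\prod_i(1+Y(a_i))^{-1}=\mathbb P(y_i>Y(a_i)\text{ for all }i)$, which proves the convergence.

For nodes $2,\dots,k$ alone, the limiting conditional probability involves only $W_2,\dots,W_k$. These are independent of the first Yule process, which proves the last claim. ∎

The next lemma describes $\nu$ in both directions. Part (a) is a form of the symmetry in [12, Lemma 5.2], and we include a short proof along the same lines. From now on, $B\sim\mathrm{Beta}(r,\theta)$, $U\sim\mathrm{Beta}(1,2)$ and $V\sim\mathrm{Beta}(\theta,1)$ are independent of each other and of all other variables.

**Lemma 2.** The process $\nu$ is Markov, and $y\nu(y)\sim\mathrm{Gamma}(\theta,1)$. Let $y<y'$.

(a) The jump locations $z_j$ of $\nu$ in $(y,y')$ form a Poisson process of intensity $\theta\,dz/z$. Given these, the downward jumps are independent exponential variables with rates $z_j$. The locations and jumps are independent of $\nu(y')$.

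(b) For $r>0$, $\ \mathbb E[(\nu(y')/\nu(y))^r\mid\nu(y)=v]=\mathbb Ee^{-B(y'-y)v}$.

*Proof.* The exponential formula gives $Y(t)/t\sim\mathrm{Gamma}(\theta,1)$, and hence the marginal law of $\nu$. The overshoot of $Y$ above $y$ is exponential with rate $\nu(y)$. The next jump time of $Y$ is the present one divided by an independent copy of $V$. Thus $\nu$ is Markov, with generator
$$\mathcal Af(v)=v\,\mathbb E[f(Vv)-f(v)].$$

A path on $[y,y']$ with jumps at $z_1<\dots<z_\ell$ and values $v_0>\dots>v_\ell$ consequently has density
$$
\frac{\theta^\ell y^\theta v_\ell^{\theta-1}}{\Gamma(\theta)}e^{-y'v_\ell-\sum_jz_j(v_{j-1}-v_j)}
=\frac{y'^\theta v_\ell^{\theta-1}e^{-y'v_\ell}}{\Gamma(\theta)}\Big(\frac y{y'}\Big)^{\theta}\prod_{j=1}^\ell\frac\theta{z_j}\,z_je^{-z_j(v_{j-1}-v_j)}.
$$
This factorization is (a).

For (b), note that $\mathcal A$ is a bounded operator on bounded functions on $(0,v]$, and that $\mathcal Av^a=-\frac a{a+\theta}v^{a+1}$. Hence $\mathcal A^jv^r=(-v)^jv^r\,\mathbb EB^j$. Summing the exponential series gives (b). ∎

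In particular, for $0<r<1$,

$$
\gamma_r\triangleq\mathbb E\,\nu(y_1)^r=\frac{\Gamma(\theta+r)}{\Gamma(\theta)}\,\frac{\pi r}{\sin\pi r}. \tag{6}
$$

### C. The Two-Node Correlation

Let $L=\log(y_1/y_2)$, a difference of two standard logistic variables, and let $\xi=e^{|L|}-1$. Define

$$
\chi(r,\theta)=\mathbb E(1+B\xi)^{-\theta}=\mathbb E\,{}_2F_1(r,\theta;r+\theta;-\xi),\qquad\kappa(a)=\mathbb Ee^{-a|L|}. \tag{7}
$$

The two expressions for $\chi$ agree by Euler's integral. The second shows that $\chi(r,\theta)=\chi(\theta,r)$.

We will use one elementary formula for the levels. Put $u=y/(1+y)$ and $\bar u=1-u$, so that $u$ is uniform when $y$ is a level. For a given $y$ and an independent level $y'$,

$$
\mathbb P\Big(y'<\frac y{1+z}\Big)=\frac u{1+\bar uz},\qquad\mathbb P\big(y'>y(1+z)\big)=\frac{\bar u}{1+uz}. \tag{8}
$$

It follows that $\mathbb P(\xi>z)=\mathbb E(1+Uz)^{-1}$. Equivalently, $\xi$ has the law of $y_1/U$.

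**Lemma 3.** For fixed $r$, $\ \mathbb Ee^{-r|\Delta_1-\Delta_2|}\to\chi(r,\theta)$. As $\theta$ increases from $0$ to $\infty$, $\chi(r,\theta)$ decreases strictly and continuously from $1$ to $\kappa(r)$. With $\psi'$ the trigamma function,

$$
\kappa(a)=1-2a+2a^2\psi'(1+a),\qquad
\chi(1,\theta)=\frac{1+\theta+(\frac{\pi^2}3-3)\theta^2+\kappa(\theta)}{(1+\theta)(2+\theta)}. \tag{9}
$$

*Proof.* Let $R=\nu(\max(y_1,y_2))/\nu(\min(y_1,y_2))$. By Lemma 2, $\mathbb ER^r=\chi(r,\theta)$ and $\mathbb P(R=1)=\kappa(\theta)$. Theorem 1 gives the stated limit. As $r$ increases from $0$ to $\infty$, $\mathbb ER^r$ decreases strictly and continuously from $1$ to $\kappa(\theta)$. The claim about $\theta$ follows by symmetry.

The tail of $\xi$ gives $\mathbb P(|L|>x)=-2\frac d{dx}\frac x{e^x-1}$. Two integrations by parts yield
$$\kappa(a)=1-2a+2a^2\int_0^\infty\frac{xe^{-ax}}{e^x-1}\,dx,$$
which is the first formula. In particular, $\kappa(1)=\pi^2/3-3$ and $\kappa(2)=4\kappa(1)-1$.

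By symmetry, $\chi(1,\theta)=\mathbb E(1+V\xi)^{-1}=\mathbb P(L<\log(U/V))$. Partial fractions give
$$
\mathbb E\Big(\frac UV\Big)^s=\frac{2}{(1+\theta)(2+\theta)}\,\frac\theta{\theta-s}+\frac{2\theta}{1+\theta}\,\frac1{1+s}-\frac\theta{2+\theta}\,\frac2{2+s}.
$$
Thus the law of $\log(U/V)$ is a signed mixture of the laws of $E/\theta$, $-E$ and $-E/2$, where $E$ is standard exponential. Substituting $\mathbb P(L<\pm E/a)=\frac12(1\pm\kappa(a))$ gives the second formula. ∎

## IV. Characterization of the Three-Node Terms

### A. An Exact Identity

The following identity is the reason that the threshold does not depend on the speed of the source. On its right-hand side, $\chi$ is evaluated at $1$ for every $r$.

**Theorem 2.** Let $y_{(1)}<y_{(2)}<y_{(3)}$ be three ordered levels, and let $\nu_i=\nu(y_{(i)})$. For $0<r<1$ and $\theta>0$,

$$
\mathbb E\Big[(\nu_1^r-\nu_2^r)\big(1-(\nu_3/\nu_2)^r\big)\Big]=3r^2\gamma_r\,\big(1-\chi(1,\theta)\big). \tag{10}
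$$

*Proof.* Let $Z$ be an independent variable with distribution function $H(z)=1-(1+z)^{-\theta}$, $z>0$. For $a,b,w>0$, define
$$
g(a)=\mathbb E\frac1{a+Z},\qquad K(a,b)=6\int_0^1u\bar u\,(1-ua-\bar ub)_+^{\theta-1}du,
$$
$$
I(w)=\int_0^\infty a\,g(a)g(wa)K(a,wa)\,da,
$$
where $z_+^{p}$ means $z^p\mathbb 1_{\{z>0\}}$. None of these functions depends on $r$.

*Step 1: reduction to $I$.* Condition on the levels. Put $y=y_{(2)}$, $\eta=y/y_{(1)}-1$ and $\zeta=y_{(3)}/y-1$. By the Markov property and Lemma 2(b), the second factor in (10) can be replaced by $1-e^{-B\zeta y\nu_2}$. For the first factor, write
$$
\nu_1^r-\nu_2^r=\frac{ry^{-r}}{\Gamma(1-r)}\int_0^\infty t^{-r-1}e^{-ty\nu_2}\big(1-e^{-ty(\nu_1-\nu_2)}\big)dt.
$$
By Lemma 2(a), $\nu_1-\nu_2$ is independent of $\nu_2$, and $\mathbb Ee^{-ty(\nu_1-\nu_2)}=1-H(\eta t/(1+t))$. The conditional expectation is therefore
$$
\frac{ry^{-r}}{\Gamma(1-r)}\int_0^\infty\frac{t^{-r-1}}{(1+t)^{\theta}}\,H\Big(\frac{\eta t}{1+t}\Big)\,\mathbb EH\Big(\frac{\zeta B}{1+t}\Big)dt.
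$$
In the variables $d_1=B/(1+t)$ and $d_2=t/(1+t)$, it equals
$$
r^2\gamma_r\Big(\frac{\sin\pi r}{\pi r}\Big)^2\iint_{d_1,d_2>0}\Big(\frac{d_1}{yd_2}\Big)^r(1-d_1-d_2)_+^{\theta-1}H(\zeta d_1)H(\eta d_2)\,\frac{dd_1\,dd_2}{d_1d_2}.
$$

The variables $u_i=y_{(i)}/(1+y_{(i)})$ have density $6$ on $0<u_1<u_2<u_3<1$. Put $u=u_2$, $d_1=ua$ and $d_2=\bar ub$, so that $d_1/(yd_2)=a/b$. By (8),
$$
\int_u^1H(\zeta d_1)\,du_3=\bar u\,a\,g(a),\qquad\int_0^uH(\eta d_2)\,du_1=u\,b\,g(b).
$$
All integrands are nonnegative. Integrating over $u$ and setting $b=wa$ shows that the left side of (10) is

$$
r^2\gamma_r\Big(\frac{\sin\pi r}{\pi r}\Big)^2\int_0^\infty w^{-r}I(w)\,dw. \tag{11}
$$

Now let
$$
I_0(w)=\int_0^1\frac{u\bar u\,du}{(u+\bar uw)^2}=\frac{(w+1)\log w-2(w-1)}{(w-1)^3}.
$$
Integrating first in $w$ gives $\int_0^\infty w^{-r}I_0(w)\,dw=(\pi r/\sin\pi r)^2$. It remains to prove that $I=3(1-\chi(1,\theta))I_0$.

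*Step 2: properties of $g$.* Integration by parts gives $(1-a)g'(a)=(\theta+1)g(a)-\theta/a$. Hence $h(a)\triangleq(1-a)_+^{\theta+1}g(a)$ satisfies
$$h(a)=\theta\int_a^1\frac{(1-z)^\theta}{z}\,dz,\qquad 0<a<1.$$
Put $g_1(a)=ag(a)$ and $h_1(a)=ah(a)$. Near zero, each of $g,g_1,h,h_1$ is a linear combination of $1,\log a,a,a\log a$, up to an error $O(a^2|\log a|)$. Also, $g$ is decreasing, $g_1\le1$, and $g(a)\sim\theta\log(1/a)$ as $a\to0$.

The Mellin transforms $\hat f(s)=\int_0^\infty a^{s-1}f(a)\,da$ are beta integrals:
$$
\hat g(s)=\frac\pi{\sin\pi s}\frac{\Gamma(s)\Gamma(\theta+1-s)}{\Gamma(\theta)}\quad(0<\Re s<1),
$$
$$
\hat h(s)=\frac{\theta\,\Gamma(s)\Gamma(\theta+1)}{s\,\Gamma(s+\theta+1)}\quad(\Re s>0).
$$
With $\omega(s)=\theta^2\pi^2/\sin^2\pi s$, their meromorphic continuations satisfy

$$
\hat g(-s)\hat h(s)=\frac{\omega(s)}{s^2},\qquad\hat h(s)=\frac{(s+1)(s+\theta+1)}{s^2}\,\hat h(s+1). \tag{12}
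$$

We also record another form of $I$. With $\tau=u+\bar uw$, the substitution $a=z/\tau$ gives

$$
I(w)=6\int_0^1\!\!\int_0^1\frac{u\bar u}\tau\,(1-z)^{\theta-1}g_1(z/\tau)\,g(wz/\tau)\,dz\,du. \tag{13}
$$

In particular, $I$ is finite and continuous on $(0,\infty)$.

*Step 3: $I$ is a multiple of $I_0$.* Apply
$$
\int_a^b(z-a)(b-z)\varphi'''(z)\,dz=(b-a)\big(\varphi'(a)+\varphi'(b)\big)-2\big(\varphi(b)-\varphi(a)\big)
$$
to $\varphi(z)=(1-z)_+^{\theta+2}$, and multiply by $-g(a)g(b)$. With $P(a,b)=g(a)h(b)[2+\theta b-(\theta+2)a]$, we get
$$
\frac{\theta(\theta+1)(\theta+2)}6(b-a)^3g(a)g(b)K(a,b)=P(a,b)-P(b,a).
$$
Thus $(w-1)^3I(w)$ is a constant multiple of
$$
\Lambda(w)=\int_0^\infty\big[P(a,wa)-P(wa,a)\big]\frac{da}{a^2}.
$$

The individual terms of this integral diverge at zero, so we first apply a difference operator. Fix $t>0$, let $\sigma f(w)=f(tw)$, and put $\nabla=(\sigma-1)^2(\sigma-t)^2$. This operator annihilates $1,\log w,w,w\log w$. For $f\in\{g,g_1,h,h_1\}$, the function $\nabla f$ is therefore bounded and is $O(w^2|\log w|)$ at zero. By analytic continuation, its Mellin transform on $-2<\Re s<0$ is $\mu(s)\hat f(s)$, where
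$$\mu(s)=(t^{-s}-1)^2(t^{-s}-t)^2.$$

Write $\langle f,\tilde f\rangle(w)=\int_0^\infty f(a)\,(\nabla\tilde f)(wa)\,a^{-2}da$. Then

$$
\begin{aligned}
\nabla\Lambda={}&\big[2\langle g,h\rangle+\theta\langle g,h_1\rangle-(\theta+2)\langle g_1,h\rangle\big]\\
&-\big[2\langle h,g\rangle+\theta\langle h_1,g\rangle-(\theta+2)\langle h,g_1\rangle\big].
\end{aligned} \tag{14}
$$

All six integrals converge absolutely and are continuous in $w$. By Fubini's theorem, $\langle f,\tilde f\rangle$ has Mellin transform $\mu(s)\hat f(-1-s)\hat{\tilde f}(s)$. This holds on $\Re s=-3/2$ for every term except $\langle g_1,h\rangle$, for which it holds on $\Re s=-1/2$.

By (12), all six transforms decay exponentially on vertical lines. The exceptional one equals $\mu(s)\omega(s)/s^2$. It is holomorphic on $-2<\Re s<0$, because $\mu$ has a double zero at $-1$. Hence all six terms can be recovered by Mellin inversion on the same line $\Re s=-3/2$.

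On that line, the first bracket of (14) contributes $\mu(s)\Xi(s)$ and the second contributes $\mu(s)\Xi(-1-s)$. By (12),
$$
\Xi(s)=\omega(s)\Big[\frac{2(s+\theta+1)}{s^2(s+1)}+\frac\theta{(s+1)^2}-\frac{\theta+2}{s^2}\Big]=\frac{\theta\,\omega(s)}{s^2(s+1)^2}.
$$
This is invariant under $s\mapsto-1-s$. Therefore $\nabla\Lambda=0$ for every $t$.

Divide by $(\log t)^4$ and let $t\to1$. This gives $(w\partial_w)^2(w\partial_w-1)^2\Lambda=0$ in the sense of distributions. So $\Lambda$ is a linear combination of $1,\log w,w,w\log w$. Since $I$ is continuous, $\Lambda$ vanishes to third order at $w=1$. The only such combinations are the multiples of $(w+1)\log w-2(w-1)$. Thus $I$ is a multiple of $I_0$.

*Step 4: the constant.* As $w\to0$, $I_0(w)\sim\log(1/w)$. In (13), for $w<1$, we have $u\le\tau\le1$ and $g(wz/\tau)\le C(1+|\log w|+|\log z|)$. Dominated convergence gives
$$
\lim_{w\to0}\frac{I(w)}{\log(1/w)}=3\,\mathbb Eg_1(B_1/U)=3\,\mathbb E\frac1{1+UZ/B_1},
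$$
where $B_1\sim\mathrm{Beta}(1,\theta)$ is independent of the other variables. By the tail formula for $\xi$, the last expectation is
$$\mathbb P(\xi>Z/B_1)=\mathbb EH(B_1\xi)=1-\chi(1,\theta).$$
Substituting in (11) proves (10). ∎

### B. Passage to the Network

**Lemma 4.** Under (R1) or (R2),

$$
\frac{\mathbb Ex_2-\phi_1}{r_-^2\,\phi_1}\to-1,\qquad\frac{\mathbb E\Psi}{r_-^2\,\phi_1}\to3\big(1-\chi(r_+,\theta)\big). \tag{15}
$$

Moreover, $\phi_1$ is asymptotic to $n^{-r}$ under (R2). Under (R1), it is asymptotic to $\gamma_rn^{-r}$ for $r<1$, to $\theta(\log n)/n$ for $r=1$, and to $\theta/((r-1)n)$ for $r>1$.

*Proof. Case 1: fixed $r<1$, or (R2).* Let $v_1\ge v_2\ge v_3$ be the ordered values of $ne^{-\Delta_i}$. Then
$$
\frac{n^r\Psi}{r^2}=\frac{v_1^r-v_2^r}r\cdot\frac{1-(v_3/v_2)^r}r\le v_1^r\log\frac{v_1}{v_2}\,\log\frac{v_2}{v_3}.
$$
By Lemma 1, $\mathbb P(v_1>x)\le3\theta/x$, and all moments of $|\log v_i|$ are bounded. By Hölder's inequality, these variables and $v_1^r$ are uniformly integrable as long as $r$ stays bounded away from $1$. The middle expression also extends continuously to $r=0$.

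Theorems 1 and 2 now give the asymptotics of $\phi_1$ and the second limit in (15). Under (R2), we use (10) divided by $r^2$, in the limit $r\downarrow0$, where $\gamma_r\to1$.

For the first limit, condition on the first backward event that affects $k$ given nodes. This gives the recursion of [1] in the form
$$
\beta_k(\phi_{k+1}-\phi_k)=r\phi_k-\frac{k\theta}n(1-\phi_k).
$$
Here $1-\phi_k\le r\,\mathbb E\Delta_1=O(r\log n)$. With $\delta_n=r(\log n)/n$, we obtain
$$\phi_2-\phi_1=r\phi_1+O(\delta_n),\qquad 2(\phi_3-\phi_2)=r\phi_2+O(\delta_n).$$
The three pairwise maxima sum to $2x_1+x_2$, so $\mathbb Ex_2=3\phi_2-2\phi_3$. Hence $\mathbb Ex_2-\phi_1=-r^2\phi_1+O(\delta_n)$.

Finally, $\delta_n=o(r^2n^{-r})$. This is clear for fixed $r<1$. Under (R2), it follows by considering $r\le1/\log n$ and $r>1/\log n$ separately.

*Case 2: fixed $r\ge1$.* Put
$$
a_n=\frac\theta n\int_0^{\log n}e^{(1-r)s}ds,\qquad\varepsilon_n=n^{-r}+\frac1{n^2}\int_0^{\log n}e^{(2-r)s}ds.
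$$
Then $\varepsilon_n=o(a_n)$, and Lemma 1(c) gives $\mathbb Ex_2=O(\varepsilon_n)$.

Let $G$ be either $1$ or $1-e^{-r|\Delta_2-\Delta_3|}$, and let $\bar G=\lim\mathbb EG$. By the Mecke formula for the Poisson process of pushes,
$$
\mathbb E[e^{-r\Delta_1}G]=\frac\theta n\int_0^{\log n}e^{-rs}\,\mathbb E\Big[\mathbb 1_{\{\Delta_1>s\}}\sum_{i\in D_1(s)}G^{s,i}\Big]ds+O(n^{-r}),
$$
where $G^{s,i}$ is $G$ after adding a push to node $i$ at time $-s$.

We have $G^{s,i}=G$ unless $i\in D_{\{2,3\}}(s)$. Also,
$$\mathbb E\big[N_1(s)\mathbb 1_{\{\Delta_1\le s\}}\big]\le\frac\theta n\,\mathbb E\Big[N_1(s)\int_0^sN_1\,dv\Big]\le \frac{Ce^{2s}}n.$$
By Lemma 1(a), replacing the inner expectation by $\mathbb E[N_1(s)G]$ therefore costs $O(\varepsilon_n)$ in total.

Fix $s_0$. By Lemma 1(b), replacing $e^{-s}N_1(s)$ by $e^{-s_0}N_1(s_0)$ for all $s>s_0$ costs at most $e^{-s_0/2}a_n+O(\varepsilon_n)$. For each fixed $s\le s_0$, the independence in Theorem 1 and the second moment bound give $e^{-s}\mathbb E[N_1(s)G]\to\bar G$. Letting $n\to\infty$ and then $s_0\to\infty$ yields
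$$\mathbb E[e^{-r\Delta_1}G]=(\bar G+o(1))\,a_n.$$

The choice $G=1$ gives $\phi_1\sim a_n$, and hence the first limit in (15). For the second, sum $e^{-r\Delta_i}(1-e^{-r|\Delta_j-\Delta_l|})$ over the three choices of $i$, where $\{j,l\}$ is the remaining pair. This sum differs from $\Psi$ by at most $3x_2$. Lemma 3 now gives $\mathbb E\Psi\sim3(1-\chi(r,\theta))a_n$. ∎

## V. The Binary Information Source

### A. Mode-Tagged Majority Accuracy

With an asymmetric source, a rule can gain accuracy merely by favoring the likelier state. We remove this effect by normalizing the mode-tagged accuracies of [1]. For an estimate $\hat Q$, define Youden's index
$$
J=\frac{\mathbb P(\hat Q=Q=1)}{\pi_1}+\frac{\mathbb P(\hat Q=Q=2)}{\pi_2}-1.
$$
Let $J_1$ be the index of one node and $J_3$ that of the majority of three.

**Theorem 3.** For a binary source, under (R1) or (R2),
$$
\lim_{n\to\infty}\frac{J_3-J_1}{r_-^2\,J_1}=6\pi_1\pi_2\big(1-\chi(r_+,\theta)\big)-1.
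$$

*Proof.* We have $J=\mathbb P(\hat Q=1\mid Q=1)-\mathbb P(\hat Q=1\mid Q=2)$, so (2) gives $J_1=\phi_1$.

Condition on the ages, and list the contents as $S_{(1)},S_{(2)},S_{(3)}$ from freshest to stalest. By reversibility, $Q,S_{(1)},S_{(2)},S_{(3)}$ is a Markov chain. Its steps have the form (2), with $e^{-\rho t}$ replaced by $x_1$, $p_1=x_2/x_1$ and $p_2=x_3/x_2$.

The estimate $S_{(2)}$ has index $x_2$. The majority differs from $S_{(2)}$ only on the patterns $121$ and $212$, where it equals $S_{(1)}$. Given either value of $S_{(1)}$, such a pattern has probability $\pi_1\pi_2(1-p_1)(1-p_2)$. Hence
$$J_3=\mathbb E\big[x_2+2\pi_1\pi_2\,x_1(1-p_1)(1-p_2)\big]=\mathbb E[x_2+2\pi_1\pi_2\Psi].$$
Lemma 4 completes the proof. ∎

The proof separates two effects. The vote usually returns the content of the node with the median age, which loses the benefit of an unusually fresh node. It gains when the source has left a state and returned, so that a stale packet confirms the freshest one.

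### B. The Special Case of Symmetric Binary Sources

**Corollary 1.** Consider a symmetric binary source, with fixed $r\le1$ or under (R2). Then

$$
\lim_{n\to\infty}\frac{m_3-c}{r^2(c-\frac12)}=\frac{(10-\pi^2)\theta^2-1-3\kappa(\theta)}{2(1+\theta)(2+\theta)}. \tag{16}
$$

The right side is strictly increasing and has a unique zero $\theta^*\approx3.169$. For all large $n$, $m_3<c$ if $\theta<\theta^*$, and $m_3>c$ if $\theta>\theta^*$.

For fixed $r>1$, the same dichotomy holds with the unique root $\theta^*(r)$ of $\chi(r,\theta)=1/3$. As $r$ increases from $1$ to $\infty$, this root decreases from $\theta^*$ to the root of $\kappa(\theta)=1/3$, which is about $0.83$.

*Proof.* Here $J_1=2c-1$ and $J_3=2m_3-1$, and the limit in Theorem 3 is $(1-3\chi(r_+,\theta))/2$. Formula (9) gives (16). Since $\kappa(r_+)\le\kappa(1)=\pi^2/3-3<1/3$, the remaining claims follow from Lemma 3 and the symmetry of $\chi$. ∎

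The threshold is finite only because $\pi^2<10$, and a moderate asymmetry removes it. Indeed, $1-\chi(1,\theta)<4-\pi^2/3$. For $r\le1$, the limit in Theorem 3 is therefore negative for every $\theta$ when $\pi_1\pi_2\le1/(24-2\pi^2)$. This holds whenever $\min(\pi_1,\pi_2)\le0.376$.

We next consider larger polls.

**Theorem 4.** For a symmetric binary source, fix $r\in(0,1)$ and $k=2j-1$. Then $R_k=\lim_{n\to\infty}(m_k-\frac12)/(c-\frac12)$ exists, and as $\theta\to0$,
$$
R_k=\prod_{i=1}^{j-1}\Big(1-\frac{r^2}{i^2}\Big)+O(\theta).
$$
In particular, for each odd $k\ge3$ and all sufficiently small $\theta$, we have $m_k<m_{k-2}<\dots<m_1=c$ for all large $n$.

*Proof.* Order the $k$ values $e^{-r\Delta_i}$ as $x_1\ge\dots\ge x_k$. By the Markov property, $2m_k-1=\mathbb E\Phi(x_1,\dots,x_k)$, where $\Phi$ is $x_1$ times a polynomial in the ratios $x_{i+1}/x_i$, and $|\Phi|\le x_1$. Let $\nu_i=\nu(y_{(i)})$ for $k$ ordered levels. Theorem 1 and uniform integrability give
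$$R_k=\mathbb E\Phi(\nu_1^r,\dots,\nu_k^r)/\gamma_r.$$

If the $x_i$ take at most two values, the majority is the content of the median node, and $\Phi=x_j$. Let $\mathsf N$ count the jumps of $\nu$ in $(y_{(1)},y_{(k)})$. Then
$$|\Phi(\nu_1^r,\dots,\nu_k^r)-\nu_j^r|\le2\nu_1^r\mathbb 1_{\{\mathsf N\ge2\}}.$$

By Lemma 2(a), given the levels, $\mathsf N$ is Poisson with mean $\theta\ell$, where $\ell=\log(y_{(k)}/y_{(1)})$, and it is independent of $\nu_k$. Subadditivity gives $\nu_1^r\le\nu_k^r+y_{(1)}^{-r}\sum_{i\le\mathsf N}E_i^r$. For $\theta\le1$, it follows that
$$\mathbb E\big[\nu_1^r\mathbb 1_{\{\mathsf N\ge2\}}\big]\le2\theta^2\,\mathbb E\big[y_{(1)}^{-r}\ell^2\big]=O(\theta^2).$$
By (6), $\gamma_r$ is of order $\theta$, so this contributes $O(\theta)$ to $R_k$.

Finally, $y_{(j)}/(1+y_{(j)})\sim\mathrm{Beta}(j,j)$. Therefore
$$
\frac{\mathbb E\nu_j^r}{\gamma_r}=\frac{\Gamma(j-r)\Gamma(j+r)}{\Gamma(j)^2\,\Gamma(1-r)\Gamma(1+r)}=\prod_{i=1}^{j-1}\Big(1-\frac{r^2}{i^2}\Big).\qquad∎
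$$

## VI. The Symmetric Multi-State Information Source

With more states, a source that leaves a state is less likely to return to it. This weakens the effect that favors the vote.

**Theorem 5.** For a symmetric source with $M\ge2$ states, (1) holds under (R1) or (R2).

*Proof.* By (2), $c-\frac1M=\frac{M-1}M\phi_1$. Condition on the ages and use the notation in the proof of Theorem 3. Given the three contents, the probability that $Q=S_{(1)}$ exceeds the probability of any other specified state by $x_1$.

Write split patterns from freshest to stalest, with distinct letters for distinct states. The freshest node belongs to the pair in $aab$ and $aba$, and it is the dissenter in $abb$. We have
$$
\mathbb P(aab)-\mathbb P(abb)=\mathbb P(S_{(1)}=S_{(2)})-\mathbb P(S_{(2)}=S_{(3)})=\tfrac{M-1}M(p_1-p_2),
$$
and $\mathbb P(aba)=\frac{M-1}{M^2}(1-p_1)(1-p_2)$. Thus (3) gives

$$
m_3-c=\frac{M-1}{3M}\,\mathbb E\Big[x_1(p_1-p_2)+\frac\Psi M\Big]. \tag{17}
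$$

Now $x_1(p_1-p_2)=\Psi+3x_2-(x_1+x_2+x_3)$ and $\mathbb E(x_1+x_2+x_3)=3\phi_1$. Hence
$$
\frac{m_3-c}{c-1/M}=\frac{\mathbb Ex_2-\phi_1}{\phi_1}+\frac{M+1}{3M}\,\frac{\mathbb E\Psi}{\phi_1}.
$$
Lemma 4 gives (1). ∎

**Corollary 2.** Let the source be symmetric with $M\ge3$, with fixed $r\le1$ or under (R2). For every $\theta>0$ and all large $n$, the dissenter in a split poll is more likely to be right than the pair.

*Proof.* By Lemma 3, $\chi(1,\theta)>\pi^2/3-3>1/4\ge1/(M+1)$. The limit in (1) is therefore negative, and (3) applies. ∎

**Remark 1.** The reversal is caused by gossip. Without gossip, the ages are independent exponential variables. Then $x_1,p_1,p_2$ are independent, and the first spacing between the ordered ages has twice the rate of the second. So $\mathbb Ep_1>\mathbb Ep_2$, and (17) gives $m_3>c$ for all $M$ and all $n\ge3$.

The function $\chi$ also describes the fluctuations of the fraction of accurate nodes, whose mean was computed in [1].

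**Corollary 3.** For a symmetric source under (R1), the variance of the fraction of accurate nodes tends to $\frac{M-1}{M^2}\chi(r,\theta)>0$. This limit is unchanged when $\lambda_s$ and $\rho$ are exchanged.

*Proof.* By (2),
$$
\mathbb P(S_1=S_2=Q)=\frac1{M^2}\,\mathbb E\Big[\big(1+(M-1)e^{-r\min(\Delta_1,\Delta_2)}\big)\big(1+(M-1)e^{-r|\Delta_1-\Delta_2|}\big)\Big].
$$
The first factor tends to $1$ in probability, and $c\to1/M$. Exchangeability of the nodes, Lemma 3 and the symmetry of $\chi$ give the result. ∎

## VII. Numerical Results and Asymptotic Insights

The table gives the limit (1) for $r\le1$. The entries are evaluations of (9), not simulations. A negative entry means that the dissenter is more often right.

| $\theta=\lambda_s/\lambda$ | $\to0$ | $0.5$ | $1$ | $2$ | $4$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $M=2$ | $-1$ | $-0.316$ | $-0.145$ | $-0.040$ | $0.014$ | $0.045$ | $0.065$ |
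| $M=3$ | $-1$ | $-0.392$ | $-0.240$ | $-0.147$ | $-0.099$ | $-0.071$ | $-0.053$ |
| $M=4$ | $-1$ | $-0.430$ | $-0.287$ | $-0.200$ | $-0.155$ | $-0.129$ | $-0.112$ |

For $r\le1$, voting raises the advantage over a blind guess by a fraction of at most $5-\pi^2/2\approx6.5\%$. For $r\ge1$ and $\theta\to0$, it removes that advantage entirely.

The opposite rule follows the dissenter in a split poll and a uniformly chosen node otherwise. By the argument for (3), its accuracy is $c-2(m_3-c)$. For fixed $r\ge1$, letting $n\to\infty$ and then $\theta\to0$, this rule triples the advantage of a single node. Since $\phi_3\sim3\phi_1$ in that range, it asymptotically matches the freshest of the three nodes without reading any version number.

Under (R1), all these accuracies tend to $1/M$, and (1) compares their leading corrections. Regime (R2) includes networks that remain accurate: if $r_n\log n\to a$, then $c\to\frac1M+\frac{M-1}Me^{-a}$. The difference $m_3-c$ is then $O(r_n^2)$, and its sign obeys the same threshold.

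## VIII. Conclusion and Future Work

We compared a vote among three nodes with a single node in a large fully connected gossip network. For symmetric sources that relax no faster than the nodes gossip, in regimes (R1) and (R2), the comparison depends only on $M$ and $\lambda_s/\lambda$. For a binary source, the vote wins above the threshold $\lambda_s/\lambda\approx3.169$ and loses below it. With three or more states, it loses at every fixed ratio.

The results are asymptotic. We have not bounded the network size at which the limiting sign takes hold, nor decided the sign exactly at the threshold. Other open cases are thresholds for polls of five or more nodes, the vote of the entire network, multi-state sources with unequal transition rates, and other topologies.
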